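# Training Overparametrized Neural Networks to Zero Loss in Three Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

The time needed to train a wide neural network is governed by the number of iterations and the cost of each one. For a two-layer shifted ReLU network with $m=\mathrm{poly}(n)$ neurons and $n$ data points in $\mathbb R^d$, Deng, Hu, Song, Weinstein and Zhuo [DHS+22] gave a Gauss–Newton algorithm that reaches loss $\epsilon$ in about $\log(1/\epsilon)$ iterations. Each iteration costs $\widetilde O(m^{0.76}n^2d)$, after an $O(mnd)$ initialization.

We prove that, under the same hypotheses, the Gauss–Newton method with exact linear solves reaches loss *exactly zero after three iterations* with high probability, and that two iterations do not suffice in general. The three iterations together take $\widetilde O(m^{0.51}n^2)$ time. The whole computation, including the random initialization, takes $O(m^{0.76}n^2d)$ time. Three iterations also suffice for polynomially wide networks with the ordinary ReLU, where every iteration after the first has a cost independent of the width. The main tool is an anti-concentration inequality for the *trained* preactivations that holds at arbitrarily small scales.

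## 1 Introduction

Modern neural networks have far more parameters than training examples, and training them is expensive. The neural tangent kernel (NTK) regime [JGH18, DZPS19] is a setting where this expense can be analyzed rigorously. The analysis has two parts: the *number of iterations* and the *cost per iteration* (CPI).

Second-order methods give the best known iteration counts. Let $\lambda$ be the least eigenvalue of the NTK. For two-layer ReLU networks of width $\widetilde\Omega(\lambda^{-4}n^4)$, the Gauss–Newton method, also called natural gradient descent, converges linearly at a rate independent of the data [ZMG19, BPSW21]. Those proofs give a contraction factor that decays as a power of $m$, and Zhang, Martens and Grosse [ZMG19] observe that one step suffices at infinite width. Quadratic convergence is known for smooth activations [CGH+19, XDK+24]. At finite width, each of these iteration bounds tends to infinity as the target loss $\epsilon$ tends to zero.

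A separate line of work lowers the CPI. Van den Brand, Peng, Song and Weinstein [BPSW21] obtained $\widetilde O(mnd+n^3)$ for Gauss–Newton. Shifting the ReLU threshold makes the activations sparse, which gives a CPI proportional to $m^{4/5}$ for gradient descent [SYZ21, ALS+22]. The work closest to ours is [DHS+22], which combines the two ideas. With shift $b=\sqrt{0.48\log m}$ and width $m=\Omega(\lambda^{-4}n^4)$, it halves the error in each iteration with CPI $\widetilde O(m^{0.76}n^2d+n^3)$.

The kink of the ReLU looks like an obstacle to fast convergence, because it makes the Jacobian discontinuous. We show that Gauss–Newton on a wide ReLU network in fact terminates. The network is that of [DHS+22],
$$f(W,x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\,\phi(\langle w_r,x\rangle-b),\qquad \phi(z)=\max\{z,0\},$$
and we allow every shift $b\ge0$.

**Theorem 1.1 (Main Result, Informal).** *Run the Gauss–Newton method from the standard Gaussian initialization on any $n$ normalized data points with $\lambda>0$. The following hold with probability $1-\rho$.*

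1. *If $m=\widetilde\Omega(e^{-b^2}\lambda^{-4}n^3)$, every iteration halves the error.*
2. *If $m=\widetilde\Omega(\rho^{-1}e^{-b^2}\lambda^{-4}n^{5.5})$, the loss is exactly zero after at most $3+\log_2\log_2m$ iterations. Above a larger width, still $\mathrm{poly}(n,1/\lambda,1/\rho)$, it is exactly zero after **three** iterations.*
3. *In the setting of part 2, the first iteration can be carried out in $\sqrt m\cdot\mathrm{poly}(n,1/\lambda,\log(1/\rho))$ time after initialization. Each later iteration takes $\mathrm{poly}(n,1/\lambda,1/\rho)$ time.*

*Under the hypotheses of [DHS+22], three iterations suffice with probability $1-1/\mathrm{poly}(n)$, and the overall time, including initialization, is $O(m^{0.76}n^2d)$. Three cannot be replaced by two, either for their shift or for $b=0$.*

The formal statements are Theorems 4.1, 4.2, 5.1 and F.1. For $b=\sqrt{0.48\log m}$ and $m=\Omega(\lambda^{-4}n^4)$, the comparison is as follows.

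| | [DHS+22] | This paper |
|---|---|---|
| Final loss | $\epsilon$ | $0$ |
| Iterations | $\log(1/\epsilon)$ | $3$ |
| Time for all iterations | $\widetilde O(m^{0.76}n^2d)\cdot\log(1/\epsilon)$ | $\widetilde O(m^{0.51}n^2)$ |
| Initialization | $O(mnd)$ | $O(m^{0.76}n^2d)$ |

**Remark 1.2.** We count exact real-arithmetic operations. In the last row of the table, the algorithm draws its own initial weights and returns the network implicitly, so that any trained neuron can be read in $\widetilde O(nd)$ expected time. With explicit input and output, the total in this regime is $O(mnd)$, still independent of $\epsilon$. Part 1 lowers the width required in [ZMG19, BPSW21, DHS+22] by a factor of $ne^{b^2}$, up to logarithms. For gradient descent from a different, coupled initialization, width $\lambda^{-2}n^2$ is known [MOSW22].

**Key Insight: The Third Step Flips No Activation.** While the activation pattern is fixed, the network is affine in $W$. A Gauss–Newton step that flips no activation therefore lands on an interpolating network. Finite termination of Newton-type methods for piecewise linear equations is a classical phenomenon (see, e.g., [FK96]). Our contribution is to determine when it occurs from a random start. This requires showing that training never leaves too many preactivations very close to zero.

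**Roadmap.** Section 2 fixes the model, and Section 3 outlines the argument. Section 4 treats convergence and Section 5 treats running time. Section 6 concludes. The deferred proofs are in the appendix.

## 2 Preliminaries

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\dagger$ is the pseudoinverse, and $\circ$ is the entrywise product. Logarithms are natural unless a base is shown. The notation $\widetilde O,\widetilde\Omega$ hides powers of $\log(mn/\rho)$. The letter $Z$ denotes a standard normal variable.

### 2.2 Model formalization

**Definition 2.1 (Network and data).** The data satisfy $\|x_i\|=1$ and $|y_i|\le1$ for $i\in[n]$, and $X=[x_1\cdots x_n]$. The weights $w_r(0)\sim\mathcal N(0,I_d)$ and the uniform signs $a_r\in\{\pm1\}$ are independent. Only $W=(w_1,\dots,w_m)\in\mathbb R^{md}$ is trained. The residual is $e(W)=(f(W,x_i)-y_i)_{i\in[n]}$, and the loss is $\frac12\|e(W)\|^2$.

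**Definition 2.2 (Pattern, Jacobian and Gram matrix).** Let $z_{r,i}=\langle w_r,x_i\rangle-b$ and $\beta_{r,i}=\mathbf 1[z_{r,i}\ge0]$. The matrix $\beta\in\{0,1\}^{m\times n}$ is the *pattern* of $W$. The Jacobian $J(W)\in\mathbb R^{n\times md}$ has $(i,r)$ block $m^{-1/2}a_r\beta_{r,i}x_i^\top$. The Gram matrix is
$$G(W)=J(W)J(W)^\top=\tfrac1m(X^\top X)\circ(\beta^\top\beta).$$

**Definition 2.3 (Gauss–Newton method).** Write $e_t,J_t,G_t,z_{r,i}(t),\beta(t)$ for the values at $W_t$. Step $t$, for $t=0,1,\dots$, is
$$g_t=G_t^\dagger e_t,\qquad W_{t+1}=W_t-J_t^\top g_t.$$
The pair $(r,i)$ *flips* in step $t$ if $\beta_{r,i}(t+1)\ne\beta_{r,i}(t)$. We set $T_{\rm stop}=\inf\{t:e_t=0\}$. The iterates are constant from time $T_{\rm stop}$ on.

This is the iteration that [BPSW21, DHS+22] carry out approximately.

### 2.3 Problem definition

**Definition 2.4 (Main problem).** Bound $T_{\rm stop}$, and compute the iterates of Definition 2.3 exactly and as fast as possible.

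An arithmetic operation costs unit time. So does a sample from a uniform, geometric or one-dimensional Gaussian law, the last possibly conditioned on a half-line. As in [DHS+22], the algorithm is given $\lambda$. It is also given the number $\Pr[Z\ge b]$.

### 2.4 Neural tangent kernel and data separability

The shifted NTK is the matrix
$$K_{ij}=\mathbb E_{w\sim\mathcal N(0,I_d)}\big[\langle x_i,x_j\rangle\,\mathbf 1[\langle w,x_i\rangle\ge b,\ \langle w,x_j\rangle\ge b]\big].$$
We assume $\lambda=\lambda_{\min}(K)>0$ and put
$$p=e^{-b^2/2},\qquad\kappa=p/\lambda.$$
We need no separate assumption on the distances between inputs, because $\lambda$ controls them. For $b=0$, a bound of this kind appears in [KMM24].

**Lemma 2.5.** *We have $\kappa\ge\max\{2,b\}$. For $i\ne j$, the angle between $x_i$ and $x_j$ is at least $2/\kappa$.*

## 3 Technical Overview

This section is informal. We take $b=0$ and treat $n$ and $\lambda$ as constants.

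**Key Ideas.** After a Gauss–Newton step, the residual is a sum over the pairs that have just flipped. Suppose the step moves each neuron by at most $R$, and that the preactivations have bounded density near zero. Then about $mR$ pairs flip, and each contributes at most $R/\sqrt m$. The new residual is of order $\sqrt mR^2$, so the next step moves each neuron by about $R^2$.

The first three steps thus have sizes $m^{-1/2},m^{-1},m^{-2}$. Their expected numbers of flips are $\sqrt m$, $1$ and $1/m$. The third step most likely flips nothing.

**Anti-concentration along the trajectory.** The bounded density is the difficulty. It is clear at time $0$. But $W_t$ is a discontinuous function of all the initial weights, and it is obtained by composing projections, which are not invertible.

We vary a single Gaussian coordinate, $s=z_{r,i}(0)$. Then $z_{r,i}(t)$ is a piecewise affine function of $s$ with slope close to $1$, so it suffices to count pieces. The obvious count, $(mn+1)^t$, is too large. However, only values of $s$ for which $z_{r,i}$ stays near zero matter, and within each piece these form a short interval. Over that interval, every other neuron moves about $m$ times less than neuron $r$. By the same inequality at earlier times, none of them is close enough to a threshold to cross it. Only neuron $r$ creates new pieces, and at most $(n+1)^t$ pieces remain.

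**A Fast Training Algorithm.** The steps shrink geometrically. A pair whose distance from its threshold exceeds twice the current step size will never flip again. We keep a list of the remaining pairs, and we update the residual and the Gram matrix exactly from that list. Permanently discarding coordinates in this way resembles safe screening in convex optimization [EVR12].

## 4 Convergence Analysis

Fix $\rho\in(0,1/2]$ and define
$$\Lambda=\log\frac{16n}\rho,\qquad M_1=2^{24}\,\frac{n^3\kappa^2\Lambda}{\lambda^2},\qquad M_2=\frac{n^{5/2}}{\rho}M_1,\qquad\tau=\frac{4n\sqrt\Lambda}{\lambda\sqrt m}.$$
Note that $\kappa^2\lambda^{-2}=e^{-b^2}\lambda^{-4}$ and
$$n\kappa^2\tau^2=2^{-20}M_1/m.\tag{1}$$

**Theorem 4.1 (Formal version of Theorem 1.1, the convergence part).**

1. *If $m\ge M_1$, then with probability at least $1-\rho$ we have $\|e_{t+1}\|\le\frac12\|e_t\|$ for all $t$.*
2. *If $m\ge2M_2$, then with probability at least $1-\rho$ we also have*
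$$T_{\rm stop}\le T:=2+\left\lceil\log_2\frac{\log(\lambda m)}{\log(m/M_2)}\right\rceil.$$
*Here $3\le T\le3+\log_2\log_2m$, and $T=3$ whenever $m\ge\lambda M_2^2$.*

The next theorem shows that this count is attained for every fixed exponent $\gamma<1/2$ in $p=m^{-\gamma}$. It is proved in Appendix D.

**Theorem 4.2 (The iteration count is tight).** *Fix $n$ orthonormal inputs with all labels equal to $-1$. Fix $\gamma\in[0,1/2)$, let $b=\sqrt{2\gamma\log m}$, and put*
$$T^\star=3+\left\lfloor\log_2\frac{1-\gamma}{1-2\gamma}\right\rfloor.$$
*If $\gamma>0$, then $\Pr[T_{\rm stop}=T^\star]\to1$ as $m\to\infty$. If $\gamma=0$, then $\liminf_{m\to\infty}\Pr[T_{\rm stop}=3]\ge c_0$ for an absolute constant $c_0>0$.*

We have $T^\star=3$ exactly when $\gamma<1/3$. The shift of [DHS+22] corresponds to $\gamma=0.24$.

**Bounding the Residual and the Jacobian near the Initialization.** The first lemma says that a neuron close to one threshold is, on average, close to few others. Bounding flips by Gaussian anti-concentration goes back to [DZPS19]. The extra factor $p$ for shifted thresholds was noticed in [YJZ+23].

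**Lemma 4.3.** *Let $m\ge M_1$ and fix $(r,i)$. Write $w_r(0)=(b+s)x_i+v$ with $v\perp x_i$, so that $s=z_{r,i}(0)$ is independent of $v$. Let $\chi(v)$ be the number of $j\in[n]$ such that*
$$|\langle(b+s')x_i+v,x_j\rangle-b|\le2\tau\quad\text{for some }s'\in[-2\tau,2\tau].$$
*Then the density of $s$ is at most $p$ on $[-2\tau,2\tau]$, and $\mathbb E\chi(v)\le2+4n\kappa\tau$.*

Let $\mathcal B=\{W:\max_r\|w_r-w_r(0)\|\le2\tau\}$.

**Lemma 4.4.** *Let $m\ge M_1$. The event $\mathcal I$ on which the following hold has probability at least $1-3\rho/8$.*

- *(a) $\|e_0\|\le2\sqrt{n\Lambda}$.*
- *(b) For each $i$, at most $9mp\tau$ neurons have $|z_{r,i}(0)|\le2\tau$, and at most $2mp$ have $z_{r,i}(0)\ge0$.*
- *(c) All $W,W'\in\mathcal B$ satisfy $\|J(W)-J(W')\|^2\le\lambda/50$ and $\lambda_{\min}(G(W))\ge\lambda/2$.*

**Linear Convergence.** Given Lemma 4.4, the next lemma follows by the induction used in [ZMG19, BPSW21, DHS+22]. Put
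$$R_t=\frac{2\sqrt n}{\lambda\sqrt m}\,\|e_t\|.$$

**Lemma 4.5.** *On $\mathcal I$, for every $t\ge0$ we have $W_t\in\mathcal B$, $\|e_{t+1}\|\le\frac12\|e_t\|$, and*
$$\max_r\|w_r(t+1)-w_r(t)\|\le R_t\le2^{-t}\tau.$$

**Only Flipped Pairs Contribute to the Residual.**

**Lemma 4.6.** *On $\mathcal I$, for all $t$ and $i$,*
$$e_{t+1,i}=\frac1{\sqrt m}\sum_{r:\ (r,i)\text{ flips in step }t}a_r\,|z_{r,i}(t+1)|.\tag{2}$$
*Every pair in this sum satisfies $|z_{r,i}(t)|+|z_{r,i}(t+1)|\le R_t$.*

**Induction Hypothesis.** Assume now that $m\ge2M_2$. Define
$$\theta=\frac{M_2}m\le\frac12,\qquad A=\frac{2^9n^{3/2}\kappa}\rho,\qquad D=4n,\qquad L=\sqrt{\frac{2n}{\lambda m}}.$$
Let $\tau_0=\tau$, and for $t\ge1$ let
$$\tau_t=\frac{\theta^{2^{t-1}}}{AD^t},\qquad\mu_t=8t^2L^2\tau_t.$$

**Definition 4.7 (Induction hypothesis).** For $t\ge1$, let $\mathcal E_t$ be the event that

- $\mathcal I$ holds;
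- $R_k\le\tau_k$ for $0\le k\le t$;
- $\min_{r,i}|z_{r,i}(k)|>\mu_k$ for $1\le k<t$.

The following is the main technical lemma.

**Lemma 4.8 (Anti-concentration of trained preactivations).** *For $1\le t\le T$, every pair $(r,i)$, and every $0<\eta\le\tau_{t-1}$,*
$$\Pr\big[\mathcal E_t\text{ and }|z_{r,i}(t)|\le\eta\big]\le16\,p\,(n+1)^{t-1}\eta.$$

Let $N_t$ be the number of pairs with $|z_{r,i}(t)|\le2\tau_t$.

**Lemma 4.9 (Induction step).** *We have $\mathcal E_1=\mathcal I$. Let $1\le t\le T-1$. Outside an event of probability at most $\frac\rho4(2^{-t}+t^24^{-t})$, the event $\mathcal E_t$ implies both $\mathcal E_{t+1}$ and*
$$N_t\le\overline N_t:=\frac{\lambda m\,\theta^{2^{t-1}}}{8n^{3/2}}.$$

*Proof of Theorem 4.1.* Part 1 follows from Lemmas 4.4 and 4.5.

For part 2, the lower bound on $T$ follows from $\lambda M_2>1$. The upper bound follows from $\lambda<1$ and $m/M_2\ge2$. The condition $m\ge\lambda M_2^2$ is the same as $\log(\lambda m)\le2\log(m/M_2)$, and it gives $T=3$.

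We have $\sum_{t\ge1}(2^{-t}+t^24^{-t})=47/27<2$. So, except with probability $3\rho/8+\rho/2=7\rho/8$, both $\mathcal E_t$ and $N_t\le\overline N_t$ hold for all $1\le t\le T-1$. The choice of $T$ gives $\theta^{2^{T-2}}\le1/(\lambda m)$. Hence $\overline N_{T-1}<1$ and $N_{T-1}=0$. Since $R_{T-1}\le\tau_{T-1}$, no pair flips in step $T-1$. By (2), $e_T=0$. ∎

## 5 Running Time Analysis

The algorithm does not update the weights. It maintains the pattern, the Gram matrix, the residual, and a *watch list* $\mathcal W_t$ of pairs together with their preactivations.

> **Algorithm 1 (Exact Gauss–Newton with a watch list).**
>
> **Initialization.** Compute $X^\top X$, all $z_{r,i}(0)$, $\beta(0)$, $e_0$ and $G_0$. Set $\mathcal W_0=\{(r,i):|z_{r,i}(0)|\le2R_0\}$.
>
> **For** $t=0,1,\dots$, while $e_t\neq0$:
>
> 1. Solve $G_tg_t=e_t$ and store $g_t$.
> 2. For each $(r,i)\in\mathcal W_t$, compute
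> $$z_{r,i}(t+1)=z_{r,i}(t)-\frac{a_r}{\sqrt m}\sum_{j=1}^n\beta_{r,j}(t)\,g_{t,j}\,\langle x_j,x_i\rangle.$$
> 3. Go through the flipped pairs $(r,i)\in\mathcal W_t$ one at a time. Change the bit $\beta_{r,i}$, and update row and column $i$ of $G$.
> 4. Compute $e_{t+1}$ by (2). Set $\mathcal W_{t+1}=\{(r,i)\in\mathcal W_t:|z_{r,i}(t+1)|\le2R_{t+1}\}$.

**Theorem 5.1 (The running time part of Theorem 1.1).** *Let $m\ge2M_2$. With probability at least $1-\rho$, Algorithm 1 follows Definition 2.3 exactly, stops within $T$ iterations, and has the following costs.*

1. *Initialization takes $O(mnd+mpn^2)$ time when $W_0$ and $a$ are given. If $np\le1$ and the algorithm draws them itself, it takes $O(mpn^2d)$ time.*
2. *Every iteration takes $O(n^3\kappa\sqrt{m\Lambda})$ time.*
3. *Every iteration after the first takes $O(\rho^{-1}n^5\kappa^2\lambda^{-1}\Lambda)$ time.*
4. *Any trained weight vector can then be produced in $O(Tnd+\log m)$ expected time.*

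For fixed $b$, the bound in part 3 does not depend on $m$. If $b$ grows with $m$, then so does $1/\lambda$.

*Proof.* We work on the event from the proof of Theorem 4.1(2), intersected with that of Lemma 5.4 when it is used. The failure probability is at most $7\rho/8+\rho/16<\rho$. Part 1 follows from Lemmas 5.3 and 5.4 below.

Lemma 4.4(b) and $R_0\le\tau$ give
$$|\mathcal W_t|\le|\mathcal W_0|\le9mnp\tau=36n^2\kappa\sqrt{m\Lambda}.$$
For $1\le t\le T-1$, the bound $R_t\le\tau_t$ gives
$$|\mathcal W_t|\le N_t\le\lambda M_2/(8n^{3/2}).$$
Exactness and parts 2 and 3 now follow from Lemma 5.2.

For part 4, look up $w_r(0)$ and $a_r$, or draw them as in Lemma 5.4. Then replay
$$w_r(t+1)=w_r(t)-\frac{a_r}{\sqrt m}\sum_i\mathbf 1[\langle w_r(t),x_i\rangle\ge b]\,g_{t,i}\,x_i$$
from the stored vectors $g_t$. Each step costs $O(nd)$. ∎

**Watch list maintenance.**

**Lemma 5.2.** *On $\mathcal I$, Algorithm 1 computes $\beta(t),G_t,e_t,g_t$ exactly. Iteration $t$ takes $O(n^3+n|\mathcal W_t|)$ time.*

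**Initialization.**

**Lemma 5.3.** *On $\mathcal I$, initialization from given $W_0$ and $a$ takes $O(mnd+mpn^2)$ time.*

**Lemma 5.4.** *Suppose $m\ge M_1$ and $np\le1$. The pair $(W_0,a)$ can be sampled implicitly, with exactly the law of Definition 2.1, so that on $\mathcal I$ initialization takes $O(mpn^2d)$ time, except with probability $\rho/16$. Any initial weight vector can be produced later in $O(nd+\log m)$ expected time.*

## 6 Conclusion

On sufficiently wide two-layer ReLU networks, Gauss–Newton is a finite algorithm. In the regime of [DHS+22] it needs three iterations. This removes the factor $\log(1/\epsilon)$ from the running time, and the entire run is sublinear in the width.

Several questions remain. For widths between $M_1$ and $2M_2$ we prove only linear convergence, and we do not claim that either threshold is optimal. The first iteration still costs about $\sqrt m$. Exact termination also relies on the network being piecewise affine in the trained weights, which fails when several layers are trained together.

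# Appendix

**Roadmap.** Appendix A lists probability tools and proves Lemma 2.5. Appendix B proves Lemmas 4.3–4.6. Appendix C carries out the induction. Appendix D proves the lower bound. Appendix E proves the running time lemmas. Appendix F specializes the results to the setting of [DHS+22].

## A Preliminary

### A.1 Probability tools

**Lemma A.1 (Chernoff bounds).** *Let $S$ be a sum of independent $[0,1]$-valued variables. For $u>0$, we have $\Pr[S\ge2\mathbb ES+u]\le e^{-u}$. Also $\Pr[S\le\mathbb ES/2]\le e^{-\mathbb ES/8}$.*

The first bound follows from $e^\xi\le1+2\xi$ on $[0,1]$ and Markov's inequality. The second is standard.

**Lemma A.2 (Matrix Chernoff bound [Tro12]).** *Let $S$ be a sum of independent positive semidefinite $n\times n$ matrices, each of norm at most $B$. Let $\mu=\lambda_{\min}(\mathbb ES)$. Then $\Pr[\lambda_{\min}(S)\le3\mu/4]\le ne^{-\mu/(32B)}$.*

**Lemma A.3 (Plackett's identity [Pla54]).** *For jointly normal standard variables $Z_1,Z_2$ with correlation $c\in(-1,1)$,*
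$$\frac{\mathrm d}{\mathrm dc}\Pr[Z_1\ge b,Z_2\ge b]=\frac{e^{-b^2/(1+c)}}{2\pi\sqrt{1-c^2}}.$$

### A.2 Proof of Lemma 2.5

We have $\lambda\le K_{11}=\Pr[Z\ge b]\le\min\{p/2,p/b\}$, which gives the first claim.

Let $\alpha$ be the angle between $x_i$ and $x_j$. If $\alpha>1$ we are done, since $\kappa\ge2$. Otherwise, let $\beta_i,\beta_j$ be the activation bits of a Gaussian neuron on the two inputs. Integrating Lemma A.3 with $c=\cos u$ gives
$$\Pr[\beta_i\ne\beta_j]=\frac1\pi\int_0^\alpha e^{-b^2/(1+\cos u)}\,\mathrm du\le\frac{p\alpha}\pi.$$
Therefore
$$2\lambda\le K_{ii}+K_{jj}-2K_{ij}=\mathbb E\|\beta_ix_i-\beta_jx_j\|^2\le\frac{p\alpha}\pi+\frac{p\alpha^2}2\le p\alpha.\qquad∎$$

## B More Details about Convergence Analysis

In this section $m\ge M_1$, so (1) gives $\sqrt n\,\kappa\tau\le2^{-10}$.

### B.1 Proof of Lemma 4.3

The density of $s$ is $p\,e^{-bs-s^2/2}/\sqrt{2\pi}$. For $|s|\le2\tau$ we have $b|s|\le2\kappa\tau\le2^{-9}$, so the density is at most $p$.

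Let $\alpha_j$ be the angle between $x_i$ and $x_j$. By Lemma 2.5, at most one $j$ has $\alpha_j>\pi-1/\kappa$, because two such inputs would be at angle less than $2/\kappa$ from each other. This index and $j=i$ contribute at most $2$ to $\chi(v)$.

Every other $j$ has $\sin\alpha_j\ge\sin(1/\kappa)\ge0.9/\kappa$. It is counted only if $\langle v,x_j\rangle\sim\mathcal N(0,\sin^2\alpha_j)$ lies in a fixed interval of length $8\tau$. This has probability at most $8\tau/(\sqrt{2\pi}\sin\alpha_j)\le4\kappa\tau$. ∎

### B.2 Proof of Lemma 4.4

Recall that $ne^{-\Lambda}=\rho/16$.

(a) Since $a_r$ is symmetric and $0\le\phi(z_{r,i}(0))\le|\langle w_r(0),x_i\rangle|$,
$$\mathbb Ee^{ua_r\phi(z_{r,i}(0))}\le\mathbb E\cosh(uZ)=e^{u^2/2}.$$
Hence $|f(W_0,x_i)|\le\sqrt{2\Lambda}$ for all $i$, except with probability $2\rho/16$. As $\Lambda\ge\log32$, we get $|e_{0,i}|\le1+\sqrt{2\Lambda}\le2\sqrt\Lambda$.

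(b) The two counts have means at most $4mp\tau$ and $mp/2$. We have $\Lambda\le mp$ and $\Lambda\le4n\kappa\sqrt{m\Lambda}=mp\tau$. Lemma A.1 with $u=\Lambda$ gives both bounds for all $i$, except with probability $2\rho/16$.

(c) Let $B_r=\{i:|z_{r,i}(0)|\le2\tau\}$ and
$$Y_i=\frac1m\sum_r|B_r|\,\mathbf 1[i\in B_r].$$
The patterns of $W,W'\in\mathcal B$ can differ at $(r,i)$ only if $i\in B_r$. For $u\in\mathbb R^n$, Cauchy–Schwarz gives
$$\|(J(W)-J(W'))^\top u\|^2\le\frac1m\sum_r\Big(\sum_{i\in B_r}|u_i|\Big)^2\le\frac1m\sum_r|B_r|\sum_{i\in B_r}u_i^2=\sum_iY_iu_i^2.$$

If $i\in B_r$, then $|B_r|\le\chi(v)$ in the notation of Lemma 4.3. Since $s$ and $v$ are independent, $\mathbb EY_i\le4p\tau(2+4n\kappa\tau)$. Apply Lemma A.1 to $mY_i/n$. Except with probability $\rho/16$, all $i$ satisfy
$$\frac{Y_i}\lambda\le16\kappa\tau+32n\kappa^2\tau^2+\frac{n\Lambda}{\lambda m}\le2^{-6}+2^{-15}+2^{-24}<\frac1{50}.$$

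The matrix $mG_0$ is a sum of $m$ independent positive semidefinite matrices, each with mean $K$ and trace at most $n$. Since $m\ge32n\Lambda/\lambda$, Lemma A.2 gives $\lambda_{\min}(G_0)\ge3\lambda/4$, except with probability $\rho/16$. For $W\in\mathcal B$, the least singular value of $J(W)^\top$ is then at least $\sqrt{3\lambda/4}-\sqrt{\lambda/50}\ge\sqrt{\lambda/2}$.

The failure probabilities sum to $3\rho/8$. ∎

### B.3 Proof of Lemma 4.5

Lemma 4.4(a) gives $R_0\le\tau$. Suppose that $W_t\in\mathcal B$, that $R_t\le2^{-t}\tau$, and that the claims hold for all earlier steps. Then $\|g_t\|\le2\|e_t\|/\lambda$, so
$$\|w_r(t+1)-w_r(t)\|\le m^{-1/2}\|g_t\|_1\le R_t.$$
Summing over the steps gives $W_{t+1}\in\mathcal B$.

Let $\Delta=W_{t+1}-W_t$. Then $J_t\Delta=-e_t$ and $\|\Delta\|\le\sqrt{2/\lambda}\,\|e_t\|$. The identity $\phi(z+h)-\phi(z)=h\int_0^1\mathbf 1[z+uh\ge0]\,\mathrm du$ yields
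$$e_{t+1}=\int_0^1\big(J(W_t+u\Delta)-J_t\big)\Delta\,\mathrm du.$$
As $\mathcal B$ is convex, Lemma 4.4(c) gives
$$\|e_{t+1}\|\le\sqrt{\lambda/50}\,\sqrt{2/\lambda}\,\|e_t\|\le\tfrac12\|e_t\|.$$
Thus $R_{t+1}\le2^{-t-1}\tau$. ∎

### B.4 Proof of Lemma 4.6

On $\mathcal I$ the matrix $G_t$ is invertible, so $J_t(W_{t+1}-W_t)=-e_t$. Row $i$ of this equation reads
$$y_i=\frac1{\sqrt m}\sum_ra_r\beta_{r,i}(t)\,z_{r,i}(t+1).$$
Subtract it from $f(W_{t+1},x_i)=m^{-1/2}\sum_ra_r\beta_{r,i}(t+1)z_{r,i}(t+1)$. The product $(\beta_{r,i}(t+1)-\beta_{r,i}(t))\,z_{r,i}(t+1)$ equals $|z_{r,i}(t+1)|$ if the pair flips, and $0$ otherwise. This proves (2).

For a flipped pair, $|z_{r,i}(t)|+|z_{r,i}(t+1)|=|z_{r,i}(t+1)-z_{r,i}(t)|\le R_t$. ∎

## C Induction

In this section $m\ge2M_2$.

### C.1 Two auxiliary facts

**Fact C.1.** *The following hold.*

- *$n\kappa\tau\le2^{-10}$ and $\tau_1=2^9n\kappa\tau^2$.*
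- *$\tau_{t+1}=AD^{t-1}\tau_t^2$ for $t\ge1$, and $\tau_{t+1}\le\tau_t/2$ for $t\ge0$.*
- *$T^2L^2\le1/4$.*

*Proof.* The bound on $n\kappa\tau$ follows from (1) and $m\ge nM_1$. The two identities follow by substitution, using $AD=2^{11}n^{5/2}\kappa/\rho$. They give $\tau_1\le\tau/2$, and $\tau_{t+1}/\tau_t=\theta^{2^{t-1}}/D\le1/2$ for $t\ge1$.

Since $\lambda\sqrt m\ge n$, we have $L^2\le2/\sqrt m$. As $m\ge2^{24}$, it follows that $T^2L^2\le2(3+\log_2\log_2m)^2/\sqrt m\le1/4$. ∎

The next lemma says that a perturbation of one neuron passes through several steps almost unchanged and barely affects any other neuron. Let $P_q$ be the orthogonal projector of $\mathbb R^{md}$ onto the block of neuron $q$.

**Lemma C.2.** *Let $J_0,\dots,J_{k-1}$ be Jacobians whose Gram matrices have least eigenvalue at least $\lambda/2$. Put $\Pi_l=J_l^\top G_l^{-1}J_l$. Let $u_0$ be a unit vector supported on one block, and let $u_{l+1}=(I-\Pi_l)u_l$. Then*
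$$\|P_q(u_k-u_0)\|\le k^2L^2\qquad\text{for every }q\in[m].$$

*Proof.* Each $\Pi_l$ is an orthogonal projector. Each of the $n$ rows of $J_lP_q$ has norm at most $m^{-1/2}$, so
$$\|P_q\Pi_l\|=\|\Pi_lP_q\|\le\|J_l^\top G_l^{-1}\|\,\|J_lP_q\|\le\sqrt{2/\lambda}\,\sqrt{n/m}=L.$$
In particular $\|\Pi_lu_0\|\le L$. From
$$u_{l+1}-u_0=(I-\Pi_l)(u_l-u_0)-\Pi_lu_0$$
we get $\|u_l-u_0\|\le lL$, and hence $\|\Pi_lu_l\|\le(l+1)L$. Since $u_k-u_0=-\sum_{l<k}\Pi_lu_l$ and $\Pi_l^2=\Pi_l$,
$$\|P_q(u_k-u_0)\|\le\sum_{l<k}\|P_q\Pi_l\|\,\|\Pi_lu_l\|\le\frac{k(k+1)}2L^2\le k^2L^2.\qquad∎$$

### C.2 Proof of Lemma 4.8

Write $w_r(0)=(b+s)x_i+v$ as in Lemma 4.3. Condition on $v$, on all signs, and on all other neurons. The whole trajectory is now a function of $s$. Let $S\subset\mathbb R$ be the set of $s$ for which $\mathcal E_t$ holds and $|z_{r,i}(t)|\le\eta$. We cover $S$ by few short intervals.

*Step 1: localization.* For $s\in S$ and $0\le k<t$, Lemma 4.5 and Fact C.1 give
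$$|z_{r,i}(k)|\le\tau_k+\dots+\tau_{t-1}+\eta\le2\tau_k,\tag{3}$$
because $\eta\le\tau_{t-1}$. In particular $S\subset[-2\tau,2\tau]$.

*Step 2: affine pieces.* For $1\le k\le t$, partition $S$ according to the value of $(\beta(0),\dots,\beta(k-1))$. Call the parts *$k$-classes*.

Among weights with a given pattern, $J$ is constant and $e(W)-JW$ is constant. On such weights a Gauss–Newton step is therefore the map $W\mapsto(I-\Pi)W+\text{const}$, where $\Pi=J^\top G^{-1}J$. Let $u_0$ have block $r$ equal to $x_i$ and all other blocks zero. On a $k$-class,
$$W_k(s)=\text{const}+s\,u_k,$$
with $u_k$ as in Lemma C.2. The eigenvalue hypothesis of that lemma holds because $\mathcal I$ holds at every point of $S$.

So on a $k$-class, every $z_{q,j}(k)$ agrees with an affine function of $s$, and:

- the slope of $z_{r,i}(k)$ is at least $1-k^2L^2\ge1/2$;
- for $q\ne r$, the slope of $z_{q,j}(k)$ has absolute value at most $k^2L^2$.

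*Step 3: counting classes.* At time $0$, only the bits of neuron $r$ depend on $s$. At most $\chi(v)$ of them change on $[-2\tau,2\tau]$, and each changes at most once. Hence there are at most $1+\chi(v)$ classes for $k=1$.

Now let $1\le k<t$, and let $s,s'$ lie in the same $k$-class. By (3) and the first slope bound, $|s-s'|\le8\tau_k$. For $q\ne r$, the values of $z_{q,j}(k)$ at $s$ and $s'$ then differ by at most $8k^2L^2\tau_k=\mu_k$. Both values exceed $\mu_k$ in absolute value, by the definition of $\mathcal E_t$, so they have the same sign.

Thus, within a $k$-class, only the $n$ bits $\beta_{r,j}(k)$ can vary. Each of them is monotone in $s$, so together they take at most $n+1$ values. Each $k$-class therefore splits into at most $n+1$ classes at level $k+1$. The number of $t$-classes is at most $(1+\chi(v))(n+1)^{t-1}$.

*Step 4: measure.* On a $t$-class, $z_{r,i}(t)$ has slope at least $1/2$ and takes values in $[-\eta,\eta]$. The class therefore lies in an interval of length $4\eta$. The density of $s$ is at most $p$ on $S$, so the conditional probability of $S$ is at most
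$$4p\eta\,(1+\chi(v))(n+1)^{t-1}.$$
By Lemma 4.3 and Fact C.1, $\mathbb E[1+\chi(v)]\le3+4n\kappa\tau\le4$. Taking expectations finishes the proof. ∎

### C.3 Proof of Lemma 4.9

*Base case.* On $\mathcal I$, Lemmas 4.4(b) and 4.6 give $|e_{1,i}|\le m^{-1/2}\cdot9mp\tau\cdot\tau$ for each $i$. Hence $R_1\le18n\kappa\tau^2\le\tau_1$, and $\mathcal E_1=\mathcal I$.

Now fix $1\le t\le T-1$. By Fact C.1, $\mu_t\le2\tau_t\le\tau_{t-1}$, so Lemma 4.8 applies with $\eta=2\tau_t$ and with $\eta=\mu_t$. We also use $(n+1)/D\le1/2$.

*Few pairs are near a threshold.* Summing Lemma 4.8 over all $mn$ pairs gives
$$\mathbb E[N_t\mathbf 1_{\mathcal E_t}]\le32\,mnp\,(n+1)^{t-1}\tau_t.$$
By substitution, $\overline N_t=2^8\rho^{-1}mnp\,D^{t-1}\tau_t$. Markov's inequality gives
$$\Pr[\mathcal E_t,\ N_t>\overline N_t]\le\frac\rho8\,2^{-(t-1)}=\frac\rho4\,2^{-t}.$$

*No pair is extremely near a threshold.* By Lemma 4.8 and a union bound,
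$$\begin{aligned}\Pr\Big[\mathcal E_t,\ \min_{r,i}|z_{r,i}(t)|\le\mu_t\Big]&\le16\,mnp\,(n+1)^{t-1}\mu_t=2^8t^2n^2\kappa\,(n+1)^{t-1}\tau_t\\&\le\frac{\rho}{4\sqrt n}\,t^2\,2^{-t}\,\theta^{2^{t-1}}\le\frac\rho4\,t^24^{-t}.\end{aligned}$$
The last step uses $\theta\le1/2$ and $2^{t-1}\ge t$.

*The next step is short.* Suppose $\mathcal E_t$ holds and $N_t\le\overline N_t$. By Lemma 4.6, $\|e_{t+1}\|\le\|e_{t+1}\|_1\le m^{-1/2}\,\overline N_t\tau_t$. Therefore
$$R_{t+1}\le\frac{2\sqrt n}{\lambda m}\,\overline N_t\tau_t=AD^{t-1}\tau_t^2=\tau_{t+1}.$$
Outside the two exceptional events, $\mathcal E_{t+1}$ holds. ∎

## D Lower Bound

This section proves Theorem 4.2. Limits are taken as $m\to\infty$, and $c,C,c_1,c_2$ are positive absolute constants.

For orthonormal inputs, $K=\Pr[Z\ge b]\cdot I$, so $\lambda=\Theta(p/(1+b))$ with $p=m^{-\gamma}$. Take $\rho=1/\log m$. Then $M_2=m^{2\gamma+o(1)}$ and
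$$\frac{\log(\lambda m)}{\log(m/M_2)}\to\frac{1-\gamma}{1-2\gamma}.$$
Theorem 4.1 gives $\Pr[T_{\rm stop}\le T^\star]\to1$, and Lemma 4.4 gives $\Pr[\mathcal I]\to1$. It remains to bound from below the probability that $e_{T^\star-1}\neq0$. We work on $\mathcal I$.

### D.1 A one-dimensional recursion

Let $z_r=z_{r,1}(0)$, and let $k_t$ be the number of neurons active on $x_1$ at time $t$. The matrix $G_t$ is diagonal with first entry $k_t/m$. Hence
$$z_{r,1}(t+1)=z_{r,1}(t)-a_r\beta_{r,1}(t)\,h_t,\qquad h_t:=\sqrt m\,e_{t,1}/k_t.$$

If $h_t\ge0$, the only possible flips on $x_1$ are deactivations of neurons with $a_r=1$. Then $k_{t+1}\le k_t$, and $h_{t+1}\ge0$ by (2).

Suppose $h_0>0$ and put $H_t=h_0+\dots+h_{t-1}$. By induction, the neurons that flip on $x_1$ in step $t$ are exactly those with $a_r=1$ and $z_r\in[H_t,H_{t+1})$. Let $\nu(I)$ count the neurons with $a_r=1$ and $z_r\in I$. Then (2) becomes
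$$h_{t+1}=\frac1{k_{t+1}}\sum_{\substack{r:\ a_r=1\\z_r\in[H_t,H_{t+1})}}(H_{t+1}-z_r)\ \ge\ \frac{h_t}{2k_0}\,\nu\big([H_t,H_t+h_t/2]\big).\tag{4}$$

We have $h_t=g_{t,1}/\sqrt m\le R_t$, so every $H_t$ lies in $[0,2\tau]$. Here $\tau=m^{\gamma-1/2+o(1)}$, so for large $m$ the density of $z_r$ is $\Omega(p)$ on this interval.

Cut $[0,2\tau]$ into cells of length $C\log m/(mp)$, discarding any shorter remainder. There are at most $m$ cells. Apply the lower tail bound of Lemma A.1 to each, with $C$ large. With probability $1-o(1)$, every interval $I\subset[0,2\tau]$ of length at least $\ell:=3C\log m/(mp)$ satisfies $\nu(I)\ge c\,mp|I|$. Also $k_0/(\lambda m)\to1$ in probability, and $p\ge\lambda$. So with probability $1-o(1)$, whenever $h_0>0$, (4) gives for all $t$:
$$h_t\ge2\ell\quad\Longrightarrow\quad h_{t+1}\ge c_1h_t^2.\tag{5}$$

### D.2 The case $\gamma>0$

The variable $f(W_0,x_1)$ has mean zero and variance $\mathbb E\phi(Z-b)^2\to0$. Thus $e_{0,1}\to1$ in probability, and $h_0=\Omega(b\,m^{\gamma-1/2})$ with probability $1-o(1)$.

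Let $t^\star=T^\star-2$. The definition of $T^\star$ gives $2^{t^\star}(1/2-\gamma)\le1-\gamma$. We claim that
$$(b\,m^{\gamma-1/2})^{2^{t^\star}}/\ell\to\infty.$$
If the inequality is strict, the ratio grows as a power of $m$. If it is an equality, then $t^\star\ge2$ because $\gamma>0$, and the ratio is $\Omega(b^4/\log m)=\Omega(\log m)$.

Since $b\,m^{\gamma-1/2}<1$ for large $m$, the same limit holds with any $t\le t^\star$ in place of $t^\star$. We may therefore apply (5) successively for $t=0,\dots,t^\star$. This gives $h_{T^\star-1}>0$, so $e_{T^\star-1}\ne0$.

### D.3 The case $\gamma=0$

Now $h_0=(\sqrt m+\sum_ra_r\phi(z_r))/k_0$. By the central limit theorem, $\sqrt m\,h_0$ converges in law to $\mathcal N(2,2)$.

Let $U=\{r:a_r=1,\ z_r\in[0,3/\sqrt m]\}$. Then $|U|/\sqrt m\to3/(2\sqrt{2\pi})\in(1/2,1)$ in probability. Let $\mathcal F$ be the $\sigma$-field generated by the signs, the set $U$, and the values $z_r$ for $r\notin U$. The count $k_0$ is $\mathcal F$-measurable. Given $\mathcal F$, the values $z_r$ for $r\in U$ are independent. For large $m$, each has density at least $\sqrt m/4$ on $[0,3/\sqrt m]$.

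On $\{k_0>0\}$, put $\bar h=\mathbb E[h_0\mid\mathcal F]$. With probability $1-o(1)$,
$$\operatorname{Var}(h_0\mid\mathcal F)\le\frac{9|U|}{mk_0^2}=O(m^{-5/2}).$$
Hence $m|h_0-\bar h|\to0$ in probability. The $\mathcal F$-measurable event
$$F=\{\sqrt m\,\bar h\in[1,2],\ |U|\ge\sqrt m/2\}$$
therefore has probability tending to a constant $c_2>0$.

Let $I=[\bar h+\frac{c_1}{4m},\ \bar h+\frac{c_1}{2m}]$. On $F$,
$$\Pr[\nu(I)>0\mid\mathcal F]\ge1-\Big(1-\frac{c_1}{16\sqrt m}\Big)^{\sqrt m/2}\ge1-e^{-c_1/32}.$$

On $F$, outside an event of probability $o(1)$, we have $|h_0-\bar h|<c_1/(4m)$ and $h_0\ge0.9/\sqrt m$. Then (5) gives $h_1\ge0.81c_1/m$, so $I\subset[H_1,H_2)$. If also $\nu(I)>0$, the equality in (4) gives $h_2>0$. We conclude that
$$\Pr[e_2\ne0]\ge c_2(1-e^{-c_1/32})-o(1).\qquad∎$$

## E More Running Time Details

### E.1 Proof of Lemma 5.2

By Lemma 4.5, the total movement of a neuron after time $t$ is at most $\sum_{k\ge t}R_k\le2R_t$. A pair with $|z_{r,i}(t)|>2R_t$ therefore never flips again.

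By induction, $\mathcal W_t$ contains every pair that flips in step $t$. Line 2 of the loop is the Gauss–Newton update, paired with $x_i$. So the algorithm finds all flips, and it obtains $\beta(t+1)$ and $G_{t+1}$ exactly. It obtains $e_{t+1}$ exactly by (2).

Line 1 takes $O(n^3)$ time. Line 2 takes $O(n)$ time per pair, since $X^\top X$ is stored. Changing one bit $\beta_{r,i}$ changes only row and column $i$ of $\beta^\top\beta$, so line 3 takes $O(n)$ time per pair. Line 4 takes $O(n+|\mathcal W_t|)$ time. ∎

### E.2 Proof of Lemma 5.3

Computing $X^\top X$, the preactivations, $e_0$ and $\mathcal W_0$ takes $O(mnd)$ time. A neuron that is active on $k$ inputs contributes to $k^2\le nk$ entries of $\beta^\top\beta$. There are at most $2mnp$ active pairs, by Lemma 4.4(b). So $G_0$ takes $O(mpn^2)$ time. ∎

### E.3 Proof of Lemma 5.4

Let $k(w)$ be the number of $i$ with $\langle w,x_i\rangle\ge b$. Call neuron $r$ *live* if $k(w_r(0))\ge1$. A neuron that is not live has a zero Jacobian block. It never moves and never contributes to $e_t$ or $G_t$, so Algorithm 1 may omit it.

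We sample the live neurons by the method of Karp, Luby and Madras for a union of events [KLM89]. Let $\bar p=\Pr[Z\ge b]\le p/2$.

1. Mark each $r\in[m]$ independently with probability $n\bar p\le1/2$, using geometric jumps between marks.
2. For each marked $r$, choose $i\in[n]$ uniformly, and draw $w\sim\mathcal N(0,I_d)$ conditioned on $\langle w,x_i\rangle\ge b$.
3. Accept $w$ as $w_r(0)$ with probability $1/k(w)$, and give it a uniform sign.

Let $\varphi_d$ be the standard Gaussian density. For each $r$, the density of accepting the value $w$ is
$$n\bar p\cdot\frac1n\sum_{i:\,\langle w,x_i\rangle\ge b}\frac{\varphi_d(w)}{\bar p}\cdot\frac1{k(w)}=\varphi_d(w)\,\mathbf 1[k(w)\ge1].$$

Every remaining neuron receives a uniform sign and a Gaussian vector conditioned on $k(w)=0$. These are drawn by rejection when the neuron is first requested, and are then stored in a search tree. A trial costs $O(nd)$ and succeeds with probability at least $1/2$. The resulting neurons are independent and have exactly the law of Definition 2.1.

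By Lemma A.1, at most $mnp+\Lambda\le2mnp$ neurons are marked, except with probability $e^{-\Lambda}\le\rho/16$. Each marked neuron costs $O(nd)$ time. Computing $X^\top X$ costs $O(n^2d)$, and $G_0$ costs $O(mpn^2)$ as in Lemma 5.3. The total is $O(mpn^2d)$. ∎

## F Combination

We finally check that the hypotheses of [DHS+22] lie in the three-iteration regime.

**Theorem F.1.** *Let $b=\sqrt{0.48\log m}$ and $m=\Omega(\lambda^{-4}n^4)$, with $m$ larger than a suitable constant. With probability at least $1-m^{-0.05}=1-O(n^{-5})$:*

1. *the loss is exactly zero after three Gauss–Newton iterations;*
2. *Algorithm 1 performs all of its iterations in $\widetilde O(m^{0.51}n^2)$ time;*
3. *the overall time is $O(m^{0.76}n^2d)$ with implicit initialization and output, and $O(mnd)$ with explicit input and output.*

*Proof.* Here $p=m^{-0.24}$ and $\lambda=p/\kappa$. The width assumption therefore says that $n\kappa=O(m^{0.01})$. Take $\rho=m^{-0.05}$, so that $\Lambda=O(\log m)$. Then, for large $m$,
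$$\lambda M_2^2=2^{48}\rho^{-2}n^{11}\kappa^7p^{-3}\Lambda^2=O(m^{0.10+0.11+0.72}\log^2m)\le m.$$
As $\lambda M_2\ge2$, we also have $m\ge2M_2$. Theorems 4.1 and 5.1 apply with $T=3$.

Each iteration costs $O(n^3\kappa\sqrt{m\Lambda})=\widetilde O(m^{0.51}n^2)$. Since $np\le1$, initialization costs $O(mpn^2d)=O(m^{0.76}n^2d)$ in the implicit setting and $O(mnd)$ in the explicit one. Replaying three steps for every neuron writes out all trained weights in $O(mnd)$ time. ∎
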